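# Demixing Superposition Signals in Arbitrary Dictionaries from the Minimum Number of Periodic or Aperiodic Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani and Hegde showed that two incoherent $s$-sparse components with long blocks can be demixed efficiently from nearly $\mathcal O(s)$ nonlinear observations. We show that a superposition can be recovered at the exact dimension-counting limit, with no blocks, no incoherence and no knowledge of the bases. One explicit matrix with $2k$ rows and one deterministic polynomial-time decoder recover, through a monotone link, every real combination of $k$ vectors with rational or algebraic entries of polynomial bit length. This covers all finite-precision dictionaries, however coherent, and the ranges of all ReLU networks with rational weights. A periodic link costs exactly one more row. Matrices with this property are dense. The components can then be separated up to the sharp incoherence threshold, and with no incoherence if the amplitudes are random. The decoder needs polynomially many bits of each observation, which is unavoidable for any universal method.

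## 1. Introduction

### 1.1 Motivation

Soltani and Hegde [1] study the observation model

$$y=g(X\beta)+e,\qquad \beta=\Phi\theta_1+\Psi\theta_2. \tag{1}$$

Here $X\in\mathbb R^{m\times n}$ is a design matrix, $g$ is a link applied entrywise, $\Phi$ and $\Psi$ are orthonormal bases, and $\theta_1,\theta_2$ are $s$-sparse. They ask how small $m$ can be if recovery has to be efficient.

For sufficiently incoherent bases, their answer is $m=\mathcal O(s)$, provided that the nonzeros come in blocks of length $\Omega(\log(n/s))$. Without blocks the count is of order $s\log(n/s)$. For periodic links they use a factorized design $X=DB$, which costs a further factor logarithmic in the dynamic range.

Counting dimensions suggests that none of these restrictions is needed. With $k=2s$, the signal lies in one of finitely many $k$-dimensional subspaces, and $2k$ generic linear observations determine it [4, 5]. The difficulty is to find the subspace.

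For one basis, Prony's method does so from $2k$ observations. It does not extend to two general bases, because a design adapted to $\Phi$ has no useful structure on $\Psi$. For a coherent dictionary the situation is worse, since even projecting onto the model is NP-hard [27].

We show that the dimension-counting limit can nevertheless be reached in polynomial time, for all finitely described dictionaries at once.

### 1.2 Summary of contributions

Let $\mathcal M_{k,h}$ be the set of all combinations, with *arbitrary real* coefficients, of $k$ vectors with $h$-bit entries (Definition 1). Our basic design is the partial cosine matrix

$$B_{ij}=2\cos(2\pi\rho^{\,i}j/p),\qquad 0\le i<2k,\quad 1\le j\le n, \tag{2}$$

where $p>2n$ is a prime and $\rho$ is a primitive root modulo $p$. Prony's method samples frequencies along an arithmetic progression, whereas (2) uses a geometric one.

- **Aperiodic links.** All of $\mathcal M_{k,h}$ is recovered from $m=2k$ observations in deterministic polynomial time (Theorem 8). The decoder is not told the dictionary. Any matrix with at least $2k$ rows acquires this property after an arbitrarily small perturbation (Theorem 11).
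- **Periodic links.** A fixed design with $m=2k+1$ rows works at all signal amplitudes (Theorem 12). We also treat general links with few preimages (Theorem 13) and Gaussian noise of constant variance (Theorem 14).
- **Components.** In model (1), $4s$ aperiodic or $4s+1$ periodic observations give $\theta_1$ and $\theta_2$ whenever the incoherence is below $1/2$. For random amplitudes, any number of components in any such dictionary can be separated whenever they are identifiable (Theorem 15 and Corollary 16).
- **Optimality.** The numbers $2k$, $2k+1$ and $1/2$ cannot be improved (Theorem 17).

These results concern sample and computational complexity, and they do not give a well-conditioned method. The decoder amplifies noise by a factor $2^P$ with $P$ polynomial. Theorem 17 shows that every design and decoder for $\mathcal M_{k,h}$ must have exponential amplification.

### 1.3 Prior work

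Nonlinear demixing was developed in [1, 2, 3]. See [14] for a recent general treatment of sparse recovery from nonlinear observations.

The bound $2k$ for unions of subspaces [4, 5] comes without an efficient decoder. So does the bound $2k+1$ of Prasanna, Sriram and Murthy [6] for modulo observations of sparse vectors. Known efficient methods need more structure:

- a special pair of bases [7];
- a dictionary with the restricted isometry property, and order $k\log(n/k)$ observations [8, 9];
- compressible analysis coefficients [10];
- an oracle for approximate projection onto the model [11];
- for generative priors [12], conditions such as random expansive weights [13].

We know of no earlier polynomial-time method that handles every dictionary with $o(n)$ observations, even for $k=n^{0.1}$.

Lattice reduction has been used to recover signals with integer, rational or otherwise discrete amplitudes [15, 16]. There a single observation can suffice, whereas our amplitudes are continuous and $2k$ observations are necessary. Lattice reduction has also been used to remove sign and phase ambiguities from $n+1$ observations of an unstructured vector [17, 18]. Theorems 12 and 13 adapt that idea.

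Our decoder combines two known tools. The first is the decoding of Gabidulin's rank-metric codes [19], extended to characteristic zero in [20] and applied to low-rank matrices over number fields in [21]. It applies a field automorphism to the data. That map is discontinuous, so the method needs exact algebraic input. The second is integer relation finding [22, 23], which we use, in the spirit of Frank and Tardos [24], to round a vector while preserving all its short linear relations.

What is new is the connection between these tools and signal recovery. If $\mathbb R$ is viewed as a vector space over $\mathbb Q$, a $k$-term superposition has rank at most $k$, whatever the rational dictionary. Rounding then turns its real, noisy observations into the exact algebraic observations of a nearby signal in the same unknown subspace.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $2\le 2k\le n$, and $R\ge1$ is a bound on $\|\beta\|$ known to the decoder. The numbers $\delta,\kappa,\zeta\in(0,1/2]$ denote a noise level, a target accuracy and a failure probability. Running times count bit operations, and real inputs are read through rational approximations.

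Fix a real algebraic integer $\alpha$, given by its minimal polynomial $f$ and an isolating interval. Put $F=\mathbb Q(\alpha)$. On a first reading one may take $\alpha=1$ and $F=\mathbb Q$.

**Definition 1.** An *$h$-bit atom* is a vector in $\mathbb R^n$ whose entries have the form $\sum_{i<\deg f}a_i\alpha^i$ with integers $|a_i|\le2^h$. The model $\mathcal M_{k,h}$ consists of all real linear combinations of at most $k$ such atoms.

Superposition simply adds the parameters: $\mathcal M_{k,h}+\mathcal M_{k',h}=\mathcal M_{k+k',h}$. Since rescaling a column does not change its span, the model covers the following cases with polynomial $h$.

- Sparse signals in any rational dictionary, and in the Haar and Hadamard bases.
- Sparse signals in the cosine and real Fourier bases, with $\alpha=2\cos(\pi/2n)$.
- Vectors with at most $k$ distinct entries.
- Outputs of a ReLU network with $k-1$ real inputs and rational weights. For each activation pattern, the network is an affine map whose coefficients have bit length polynomial in the description of the network.

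**Definition 2** ([1]). The *incoherence* $\varepsilon$ of $\Phi$ and $\Psi$ is the maximum of $|\langle\Phi u,\Psi v\rangle|$ over $s$-sparse unit vectors $u,v$.

**Definition 3.** A link is *regular* on an interval if $l_1|u-v|\le|g(u)-g(v)|\le l_2|u-v|$ there, for constants $l_1,l_2>0$. It is *aperiodic* if it is regular on $\mathbb R$. It is *periodic* if it has period $1$ and is regular on some interval $[u_0,u_0+1)$.

Together with the sinusoid, which we treat separately, these are the kinds of link considered in [1]. We assume that $g$ can be evaluated in polynomial time. If $g(u)$ is known to within $\delta$, bisection gives $u$ to within $\mathcal O(\delta)$. In the periodic case it gives the representative of $u$ in $[u_0,u_0+1)$. Constants may depend on $g$.

**The field.** Let $p$ be the least prime above $2n$ that does not divide the discriminant of $f$. It is polynomially bounded. Put $d=(p-1)/2\ge n$ and $c_j=2\cos(2\pi j/p)$.

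The field $E=\mathbb Q(c_1)$ is cyclic of degree $d$, and $c_1,\dots,c_d$ is a basis of its ring of integers. Its Galois group is generated by $\tau:c_j\mapsto c_{\rho j}$, where $\rho$ is a primitive root modulo $p$.

The prime $p$ is totally ramified in $E$ and unramified in $F$, so $E\cap F=\mathbb Q$. Hence $\tau$ extends to an automorphism of $K=EF\subset\mathbb R$ whose fixed field is $F$. Also, elements of $E$ that are independent over $\mathbb Q$ remain independent over $F$.

The products $\alpha^ic_j$ form a basis $o_1,\dots,o_N$ of $K$ over $\mathbb Q$, and they are algebraic integers. We store elements of $K$ by their coordinates in this basis, and *size* means total bit length. A linear system over $K$ or $F$ is a linear system over $\mathbb Q$ of polynomially larger size, so it can be solved exactly in polynomial time.

**Definition 4.** Let $\omega_1,\dots,\omega_n\in E$ be linearly independent over $\mathbb Q$. The *Moore design* with $q$ rows is the matrix $B_{ij}=\tau^i(\omega_j)$, for $0\le i<q$.

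The choice $\omega_j=c_j$ gives (2). Since $\tau$ fixes $F$,

$$Bv=\big(\tau^i(\omega^Tv)\big)_{0\le i<q}\qquad\text{for all }v\in F^n. \tag{3}$$

We write $\mathrm{poly}$ for a quantity bounded by a fixed, computable polynomial in $n$, $h$ and the sizes of $\alpha$ and $\omega$. It never depends on $\beta$, $R$ or $\delta$. In each theorem, $P$ is such a quantity.

The next three lemmas are standard, and we include their short proofs.

**Lemma 5.** *The nonzero singular values of a matrix over $K$ of size $\mathrm{poly}$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.*

*Proof.* After clearing denominators, the entries are algebraic integers whose conjugates have modulus at most $2^{\mathrm{poly}}$. This gives the upper bound.

Let $r$ be the rank. A nonzero $r\times r$ minor is an algebraic integer, so the product of its $N$ conjugates has modulus at least $1$. Each conjugate is at most $2^{\mathrm{poly}}$, so the minor is at least $2^{-\mathrm{poly}}$ in modulus. By Cauchy–Binet, the product of the $r$ nonzero singular values is at least as large. Dividing by the upper bounds on $r-1$ of them completes the proof. ∎

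**Lemma 6.** *If $u_1,\dots,u_r\in K$ are independent over $F$, then the matrix $(\tau^iu_l)_{0\le i<r,\,1\le l\le r}$ is invertible. The same holds with $\tau^{-1}$ in place of $\tau$. Consequently:*

*(a) If $\lambda\in K^{k+1}$ is nonzero, the kernel of $\sum_{t=0}^k\lambda_t\tau^t$ has dimension at most $k$ over $F$.*

*(b) If $A\in F^{n\times r}$ has rank $r\le q$, then $BA$ has rank $r$.*

*Proof.* We use induction on $r$, the case $r=1$ being clear. Suppose that $\sum_lx_l\tau^iu_l=0$ for $0\le i<r$, with $x\in K^r$ nonzero. After reordering and scaling, $x_r=1$. Applying $\tau$ to equation $i-1$ and subtracting equation $i$ gives

$$\sum_{l<r}(\tau x_l-x_l)\,\tau^iu_l=0,\qquad 1\le i<r.$$

The induction hypothesis for $\tau u_1,\dots,\tau u_{r-1}$ gives $\tau x_l=x_l$, so $x\in F^r$. The equation with $i=0$ now contradicts independence. The proof for $\tau^{-1}$ is the same.

For (a), $k+1$ independent elements of the kernel would give a singular matrix of this form. For (b), apply (3) to the columns of $A$, noting that $v\mapsto\omega^Tv$ is injective on $F^n$. ∎

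**Lemma 7** ([22, 23]). *Suppose we are given an integer $H\ge1$, a rational $\delta>0$ and a rational vector $\tilde\xi$ within $\delta$ of an unknown $\xi\in\mathbb R^r$. In polynomial time one can compute a set $\mathcal W$ of at most $r$ integer vectors such that:*

*(a) every $w\in\mathcal W$ satisfies $\|w\|\le2^rH$ and $|w^T\xi|\le2^rH\delta$;*

*(b) every $w\in\mathbb Z^r$ with $w^T\xi=0$ and $\|w\|\le H$ is an integer combination of $\mathcal W$.*

*Proof.* Compute an LLL-reduced basis $b_1,\dots,b_r$ of the lattice $\{(w,w^T\tilde\xi/\delta):w\in\mathbb Z^r\}$. Its Gram–Schmidt vectors satisfy $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$ [22, (1.7)]. Let $j$ be the last index with $\|b_j^*\|^2\le2H^2$, or $0$ if there is none. Let $\mathcal W$ consist of the $w$-parts of $b_1,\dots,b_j$.

These basis vectors have length at most $2^{r/2}H$. For each of them, $|w^T\xi|\le|w^T\tilde\xi|+\|w\|\delta\le\sqrt2\,\|b_i\|\delta$. This proves (a).

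A relation as in (b) gives a lattice vector of squared length at most $2H^2$. A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|b_i^*\|$. Hence $i\le j$, which proves (b). ∎

## 3. Algorithms and analysis

### 3.1 Aperiodic link functions

Let $X=B$ be a Moore design with $q=2k$ rows, and put $z=B\beta$. We identify an integer vector $(w_{it})\in\mathbb Z^{qN}$ with the vector $w\in K^q$ given by $w_i=\sum_tw_{it}o_t$. An integer relation among the numbers $o_tz_i$ is then an equation $w^Tz=0$.

> **Algorithm 1: Round and Decode**
>
> **Inputs:** $y$, $g$, $\omega$, $\alpha$, $k$, $h$, $R$, $\delta$. **Output:** $\widehat\beta$.
>
> **Stage 1: Link inversion.** Compute a rational approximation $\tilde z$ of $g^{-1}(y)$.
>
> **Stage 2: Rounding.**
> 1. Apply Lemma 7 to $\xi=(o_tz_i)_{i,t}$, approximated using $\tilde z$, with $H$ as in Lemma 9.
> 2. Let $W$ be the matrix over $K$ whose rows are the vectors found, and let $V=\ker W$.
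> 3. Let $z'\in K^q$ be the orthogonal projection of $\tilde z$ onto $V$.
>
> **Stage 3: Rank decoding.**
> 1. Find a nonzero $\lambda\in K^{k+1}$ with $\sum_{t=0}^k\lambda_t\,\tau^{-i}(z'_{i+t})=0$ for $0\le i<k$.
> 2. Compute $L=\{v\in F^n:\sum_{t=0}^k\lambda_t\tau^t(\omega^Tv)=0\}$.
> 3. Return the vector $\widehat\beta$ in the $K$-span of $L$ with $B\widehat\beta=z'$.

**Theorem 8 (Main theorem).** *Let $B$ be a Moore design with $2k$ rows, and let $g$ be aperiodic. For every $\beta\in\mathcal M_{k,h}$ with $\|\beta\|\le R$ and every $e$ with $\|e\|\le\delta$, Algorithm 1 applied to $y=g(B\beta)+e$ returns $\widehat\beta$ with*

$$\|\widehat\beta-\beta\|\le2^P\delta .$$

*The algorithm is deterministic, and its running time is polynomial in $P$ and $\log(R/\delta)$.*

In the noiseless case, taking $\delta=2^{-P}\kappa$ gives accuracy $\kappa$ in time polynomial in $\log(1/\kappa)$. The proof uses one lemma for Stage 2 and one for Stage 3.

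**Lemma 9 (Rounding onto an unknown subspace).** *Let $U\subseteq K^q$ be spanned by vectors of total size $\mathrm{poly}$. Let $z$ lie in the real span of $U$, and let $\|\tilde z-z\|\le\delta$. Using only the bound on the size of $U$, Stage 2 finds $V$ and $z'$ with*

$$z'\in V\subseteq U,\qquad\|z'-z\|\le2^{\mathrm{poly}}\delta .$$

*Proof.* The annihilator $\{w\in K^q:w^Tu=0\text{ for all }u\in U\}$ is the solution space of a rational linear system of size $\mathrm{poly}$. By Cramer's rule, it is spanned by integer vectors of length at most some $H=2^{\mathrm{poly}}$ that depends only on the size bound. Each of these vectors is an exact relation for $\xi$.

The vector $\xi$ is known to within $2^{\mathrm{poly}}\delta$. By Lemma 7(b), the row space of $W$ contains the annihilator of $U$. Hence $V\subseteq U$.

By Lemma 7(a), $W$ has size $\mathrm{poly}$ and $\|Wz\|\le2^{\mathrm{poly}}\delta$. By Lemma 5, the distance from $z$ to the real kernel of $W$ is at most $2^{\mathrm{poly}}\delta$.

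Since $K\subset\mathbb R$, the orthogonal projector $\Pi$ onto this kernel has entries in $K$. Thus $z'=\Pi\tilde z$ lies in $V$, and

$$\|z'-z\|\le\|\tilde z-z\|+\|\Pi z-z\|\le2^{\mathrm{poly}}\delta. \qquad ∎$$

The lemma does not claim that $V=U$. The amplitudes of $\beta$ may satisfy accidental relations, exactly or approximately, and then $V$ is smaller. This does no harm, which is why the theorem holds for all amplitudes.

**Lemma 10 (Gabidulin decoding [19, 20]).** *Suppose that $z'=B\beta'$, where $\beta'$ is a $K$-linear combination of at most $k$ vectors of $F^n$. Then Stage 3 returns $\beta'$.*

*Proof.* Write $\beta'=\sum_{l=1}^ra_lv_l$ with $a_l\in K$, $v_l\in F^n$ and $r\le k$ minimal. By minimality, the $a_l$ are independent over $F$. Put $u_l=\omega^Tv_l$. By (3), $z'_i=\sum_la_l\tau^iu_l$, and therefore

$$\tau^{-i}(z'_{i+t})=\sum_{l=1}^r\tau^{-i}(a_l)\,\tau^t(u_l).$$

Step 1 has $k$ equations in $k+1$ unknowns and uses only indices $i+t\le2k-1$. So a nonzero solution $\lambda$ exists. With $\Lambda=\sum_t\lambda_t\tau^t$, the equations read

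$$\sum_{l=1}^r\tau^{-i}(a_l)\,\Lambda(u_l)=0,\qquad 0\le i<k.$$

Lemma 6 for $\tau^{-1}$ gives $\Lambda(u_l)=0$ for every $l$. Thus each $v_l$ lies in $L$, and $\beta'$ lies in the $K$-span of $L$.

By Lemma 6(a), $\dim_FL\le k$. By Lemma 6(b), $B$ is injective on the $K$-span of $L$. Hence Step 3 has the unique solution $\beta'$. ∎

*Proof of Theorem 8.* Write $\beta=A\theta$, where the columns of $A$ are $r\le k$ independent $h$-bit atoms and $\theta\in\mathbb R^r$. Let $U$ be the column space of $BA$ over $K$.

Stage 1 gives $z=BA\theta$ to within $2^{\mathrm{poly}}\delta$. By Lemma 9, Stage 2 gives $z'=BA\theta'$ for some $\theta'\in K^r$, with $\|z'-z\|\le2^{\mathrm{poly}}\delta$. By Lemma 10, the output is $\widehat\beta=A\theta'$.

The matrix $BA$ has full column rank by Lemma 6(b). Lemma 5 then gives

$$\|\widehat\beta-\beta\|\le\frac{\|A\|}{\sigma_{\min}(BA)}\,\|z'-z\|\le2^{\mathrm{poly}}\delta .$$

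After Stage 1, the algorithm performs one lattice reduction and a bounded number of exact linear algebra steps, all on data of polynomial size. ∎

The theorem also applies to signals that are only close to $\mathcal M_{k,h}$, since the discrepancy can be moved into $e$. It applies as well to links that are regular only near the origin, such as the sigmoid and the sinusoid. For these, scale $B$ by a small multiple of $1/(R\|B\|)$. The error bound becomes $2^PR\delta$.

Moore designs look special, but they are dense.

**Theorem 11.** *Given $X_0\in\mathbb Q^{m\times n}$ with $m\le n$ and a rational $\eta>0$, one can compute in polynomial time a Moore design $B$ with $m$ rows and $\|B-X_0\|\le\eta$.*

*Proof.* The $d\times d$ matrix $C=(\tau^ic_l)$ is invertible by Lemma 6, and $\|C\|\le p$. Pad $X_0$ with zero rows to a $d\times n$ matrix $\bar X_0$, and take an integer $M\ge p^2/\eta$.

Choose an integer matrix $Z$ within $2$ of $MC^{-1}\bar X_0$ in every entry, with odd entries on the diagonal and even entries elsewhere. Its top $n\times n$ block has odd determinant. Hence the numbers $\omega_j=\sum_lZ_{lj}c_l/M$ are independent over $\mathbb Q$.

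Their Moore design consists of the first $m$ rows of $CZ/M$. Its distance from $X_0$ is at most $\|C\|\cdot2\sqrt{dn}/M\le p^2/M$. ∎

For example, one may start from a Gaussian matrix and change its restricted isometry constants by an arbitrarily small amount. The resulting design keeps the usual stable guarantees. At high precision it also recovers all of $\mathcal M_{\lfloor m/2\rfloor,h}$.

### 3.2 Periodic link functions

As in [1, 2], we use a factorized design $X=DB$. The outer factor needs only one extra row:

$$D=\begin{bmatrix}I_q\\ t^T\end{bmatrix},\qquad t=(\nu,\nu^2,\dots,\nu^q)^T,\qquad\nu=2^{1/(q+1)},\qquad q=2k. \tag{4}$$

This design does not depend on $R$, so the signal may wrap around the period arbitrarily often.

> **Algorithm 2: Unwrap, Round and Decode**
>
> **Stage 1: Link inversion.** Estimate the representatives $u$ and $u_*$ of $z$ and $t^Tz$ modulo $1$.
>
> **Stage 2: Unwrapping.** Apply Lemma 7 to $\xi=(u_*-t^Tu,\,1,\,t)$. Take a returned vector $w=(w_1,w_2,w')$ with $w_1\ne0$, and estimate $z$ by $u-w'/w_1$.
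>
> **Stage 3: Recovery.** Run Stages 2 and 3 of Algorithm 1.

**Theorem 12.** *Let $g$ be periodic, and let $X=DB$ be as in (4), so that $m=2k+1$. For every $\beta\in\mathcal M_{k,h}$ with $\|\beta\|\le R$ and every $e$ with $\|e\|\le\delta\le2^{-P}R^{-(4k+1)}$, Algorithm 2 returns $\widehat\beta$ with $\|\widehat\beta-\beta\|\le2^P\delta$. It is deterministic and runs in time polynomial in $P$ and $\log(R/\delta)$.*

*Proof.* Write $z=u+a$ and $t^Tz=u_*+a_*$, with $a\in\mathbb Z^q$ and $a_*\in\mathbb Z$. Then $u_*-t^Tu=t^Ta-a_*$. So $\xi$ has the exact relation $(1,a_*,-a)$, whose length is at most $H=2^{\mathrm{poly}}R$.

We know $\xi$ to within $2^{\mathrm{poly}}\delta$. By Lemma 7(b), applied with this $H$, some returned vector has $w_1\ne0$. For any such vector,

$$w^T\xi=(w_2-w_1a_*)+t^T(w'+w_1a)\in\mathbb Z[\nu].$$

By Lemma 7(a), this number has modulus at most $2^{\mathrm{poly}}R\delta$. Its other $q$ conjugates have modulus at most $2^{\mathrm{poly}}R^2$. Its field norm is therefore an integer of modulus at most $2^{\mathrm{poly}}R^{2q+1}\delta$, which is less than $1$ for a suitable $P$. Hence $w^T\xi=0$.

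The numbers $1,\nu,\dots,\nu^q$ are independent over $\mathbb Q$, so $a=-w'/w_1$. We now know $z$ to within $2^{\mathrm{poly}}\delta$, and the proof of Theorem 8 applies. ∎

If the extra row is random, a similar argument handles any link with few preimages. Say that $g$ is *$\ell$-list invertible* if the following holds for $|u|\le q\|B\|R$: from $g(u)$ and $\delta$, one can compute in polynomial time $\ell$ rationals, one of which is within $\delta$ of $u$. Examples are $g(u)=|u|$, with $\ell=2$, and the sinusoid, with $\ell=\mathcal O(1+q\|B\|R)$.

**Theorem 13.** *Let $g$ be $\ell$-list invertible, let $e=0$, and draw $t$ in (4) uniformly from $[0,1]^q$. Fix $\beta\in\mathcal M_{k,h}$ with $\|\beta\|\le R$. From the $2k+1$ observations one can compute at most $\ell$ vectors such that, with probability at least $1-\zeta$, one of them is within $\kappa$ of $\beta$. The time is polynomial in $P$, $\ell$ and $\log(R/\kappa\zeta)$.*

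*Proof.* Let $x_{i1},\dots,x_{i\ell}$ be the list for $z_i$, computed at an accuracy $\delta$ chosen below. For the analysis, replace its correct entry by $z_i$ itself. These lists do not depend on $t$.

Try each entry of the list for $z_*=t^Tz$. For the correct entry, we know the vector $\xi=(z_*,(t_ix_{ij})_{i,j})$ to within $\mathcal O(q\delta)$. It has $r=q\ell+1$ coordinates, and it has an exact relation of length at most $H=q+1$ that involves $z_*$. Lemma 7 therefore returns some $w=(w_*,(w_{ij}))$ with $w_*\ne0$, $\|w\|\le2^rH$ and

$$|t^T\chi(w)|=\mathcal O(2^rHq\delta),\qquad\text{where }\chi_i(w)=w_*z_i+\sum_jw_{ij}x_{ij}.$$

For fixed $w$, the vector $\chi(w)$ does not depend on $t$. Hence $|t^T\chi(w)|<\mu\|\chi(w)\|_\infty$ has probability at most $2\mu$. Take $\mu=\zeta(2^{r+2}H)^{-r}/2$ and apply a union bound over all $w$ with $\|w\|\le 2^rH$.

With probability at least $1-\zeta$, the returned vector then satisfies $\|\chi(w)\|_\infty=\mathcal O(2^rHq\delta/\mu)$. So $-\sum_jw_{ij}x_{ij}/w_*$, evaluated on the computed lists, approximates $z_i$ to that order. Choose $\delta$ to make the total error at most $2^{-P}\kappa$, and run Stages 2 and 3 of Algorithm 1. ∎

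A periodic link can also supply the required precision when the noise is large, because each further diagonal block in $D$ yields a constant number of bits of $z$. We apply the least-squares tone estimator of [2, 25] to a few digits at a time, which keeps the running time polynomial.

**Theorem 14.** *Let $g$ be periodic or $g(u)=\sin2\pi u$, and let $e\sim\mathcal N(0,\sigma^2I)$. There is a design $X=DB$, with $D$ a stack of random diagonal blocks and*

$$m=\mathcal O\Big((1+\sigma^2)\,k\,\Big[\log\frac{R}{\kappa\zeta}+P\Big]\Big),$$

*such that each $\beta\in\mathcal M_{k,h}$ with $\|\beta\|\le R$ is recovered to within $\kappa$ with probability at least $1-\zeta$. The number of operations and link evaluations is polynomial in $m$ and $1/\zeta$.*

*Proof.* Put $\Delta(a,b)=\int_0^1(g(au)-g(bu))^2\,du$. We first show that there are constants $\gamma>0$ and $M\in\mathbb N$ such that:

1. $\Delta(a,b)\ge\gamma$ whenever $|a-b|\ge1$;
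2. every $a$ is within $1/M$ of some $b\in(\mathbb Z+\frac12)/M$ with $\Delta(a,b)\le\gamma/2$.

For the first property, $(a-b)u$ is within $1/16$ of an integer only on a set of $u$ of measure at most $1/4$. This settles the periodic case. For the sinusoid,

$$g(au)-g(bu)=2\cos(\pi(a+b)u)\sin(\pi(a-b)u),$$

and $(a+b)u$ is within $1/16$ of $\mathbb Z+\frac12$ only on a set of measure at most $1/3$. Outside these two sets, both factors are bounded away from zero.

For the second property, take the nearest grid point $b$, choosing $b>0$ if $a\ge0$ and $b<0$ otherwise. Then $|g(au)-g(bu)|=\mathcal O(1/M)$ unless a nonzero jump point of $g$ lies between $au$ and $bu$. That requires $|b|$ to exceed a positive constant and $bu$ to be within $1/M$ of a jump. Such $u$ have measure $\mathcal O(1/M)$, so a large $M$ suffices.

By the proof of Theorem 8, it is enough to estimate each $z_i$ to within $2^{-J}Z$, where $Z\ge\|B\|R$ is a rational bound and $J=\log_2(R/\kappa)+\mathrm{poly}$. Put

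$$w=\lceil\log_2(qJ/\zeta)\rceil,\qquad T_j=2^{jw}/Z.$$

In round $j=1,\dots,\lceil J/w\rceil$, use $r=\lceil C(1+\sigma^2)w\rceil$ new blocks. Their diagonal entries are $T_ju$, with each $u$ independent and uniform in $[0,1]$.

Suppose that $|\hat z_i-z_i|\le1/T_{j-1}$, as holds initially with $\hat z_i=0$. Put $a=T_jz_i$. Among the $\mathcal O(2^w)$ grid points $b$ within $2^w+1$ of $T_j\hat z_i$, choose the one that minimizes the average of $(g(bu)-y)^2$ over the $r$ new observations of $z_i$. Update $\hat z_i$ to $b/T_j$.

For each candidate $b$, the variables $(g(bu)-y)^2-e^2$ are independent, have mean $\Delta(a,b)$, and are subgaussian with variance proxy $\mathcal O(1+\sigma^2)$. For large $C$, all the averages are within less than $\gamma/4$ of their means, except with probability $2^{-w}$.

The point given by the second property is a candidate. So the minimizer has $\Delta(a,b)<\gamma$, and the first property gives $|\hat z_i-z_i|\le1/T_j$. A union bound over coordinates and rounds gives failure probability at most $qJ2^{-w}\le\zeta$. Finally, $m=qr\lceil J/w\rceil$, which is of the stated order. ∎

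The coefficient of $\log(1/\kappa)$ is $\mathcal O((1+\sigma^2)k)$ for every dictionary. In [2] it carries an additional factor $\log(n/k)$, even for one basis. Because of the additive term $P$, this is an improvement only at very high accuracy.

### 3.3 Separating the components

So far the decoder has not used the dictionary. It is needed only to split $\beta$ into its components.

**Theorem 15.**

*(a) Let $\beta=\Phi\theta_1+\Psi\theta_2$, where $\theta_1,\theta_2$ are $s$-sparse and $\varepsilon<1/2$. From any $\widehat\beta$ within $\kappa$ of $\beta$, a convex program gives $\theta_1$ and $\theta_2$ to within $\mathcal O(\kappa/(1-2\varepsilon))$.*

*(b) Let $\Gamma$ be any dictionary of $h$-bit atoms $\gamma_j$, and let $\beta=\Gamma_S\theta$ with $|S|\le k$. Suppose that the columns of $\Gamma_S$ are independent and that no other column lies in their span. Let the entries of $\theta$ be independent, with densities bounded by $\phi$. Let $B$ be a Moore design with at least $k+1$ rows, and let $\delta\le2^{-P}\zeta/\phi$. With probability at least $1-\zeta$, any estimate of $B\beta$ with error at most $\delta$ yields, in polynomial time, $S$ exactly and $\theta$ to within $2^P\delta$.*

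The condition on $\Gamma_S$ in (b) is necessary. Without it, almost every such $\beta$ has a second representation with at most $|S|$ atoms.

*Proof.* (a) This is a null-space argument of the kind used in [26]. Minimize $\|t_1\|_1+\|t_2\|_1$ subject to $\|\Phi t_1+\Psi t_2-\widehat\beta\|\le\kappa$. Put $u=t_1-\theta_1$ and $v=t_2-\theta_2$, so that $\|\Phi u+\Psi v\|\le2\kappa$.

Let $S$ and $T$ index the $s$ largest entries of $u$ and $v$, and put $a=\|u_S\|$ and $b=\|v_T\|$. Minimality gives the usual cone condition on the true supports, and hence also on $S$ and $T$:

$$\|u_{S^c}\|_1+\|v_{T^c}\|_1\le\|u_S\|_1+\|v_T\|_1\le\sqrt s\,(a+b). \tag{5}$$

If $x$ is an $s$-sparse unit vector, then any $s$ entries of $\Psi^T\Phi x$ have norm at most $\varepsilon$. In particular, its $s$-th largest entry is at most $\varepsilon/\sqrt s$ in modulus. The rearrangement inequality gives

$$|\langle\Phi x,\Psi v\rangle|\le\varepsilon\big(b+\|v_{T^c}\|_1/\sqrt s\big).$$

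Taking $x$ along $u_S$ yields $a\le2\kappa+\varepsilon(b+\|v_{T^c}\|_1/\sqrt s)$. Adding the symmetric inequality and using (5), we get

$$a+b\le4\kappa+2\varepsilon(a+b).$$

Finally, $\|u_{S^c}\|\le\|u\|_1/\sqrt s$, and likewise for $v$. So $\|u\|+\|v\|\le3(a+b)\le12\kappa/(1-2\varepsilon)$. Solving the program only to accuracy $\kappa$ changes just the constant.

(b) Run Stage 2 of Algorithm 1, and let $U$ be the column space of $B\Gamma_S$. We show that the relations found identify $U$ itself, as in the orthogonal lattice method of [28].

Every row $w$ of $W$ belongs to a fixed set of $2^{\mathrm{poly}}$ vectors and satisfies $|w^TB\Gamma_S\theta|\le2^{\mathrm{poly}}\delta$. If $w^TB\Gamma_S\ne0$, then one of its entries is at least $2^{-\mathrm{poly}}$ in modulus, by Lemma 5. For such $w$, the inequality has probability at most $2^{\mathrm{poly}}\phi\delta$.

By a union bound, $WB\Gamma_S=0$ with probability at least $1-\zeta$. Together with Lemma 9, this gives $V=U$. By Lemma 6(b), $B\gamma_j\in U$ exactly when $j\in S$. Testing each column therefore gives $S$. Least squares then gives $\theta$ to the stated accuracy, by Lemma 5. ∎

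Combining part (a) with Theorems 8 and 12 gives the sample complexity in the setting of [1].

**Corollary 16.** *Let $4s\le n$ and $\varepsilon<1/2$, and suppose that the columns of $\Phi$ and $\Psi$ are multiples of $h$-bit atoms. All $s$-sparse pairs $\theta_1,\theta_2$ can be recovered to within $\kappa$ from $4s$ noiseless aperiodic observations, or from $4s+1$ noiseless periodic observations. The time is polynomial in $P$ and $\log\frac{R}{\kappa(1-2\varepsilon)}$.*

For $\varepsilon\le1/12$, the required precision can be made polylogarithmic in $n$ when $h$ and the size of $\alpha$ are. In this case $[\Phi\ \Psi]$ has restricted isometry constant of order $4s$ at most $4\varepsilon\le1/3$.

Let $G$ be a random sign matrix with $n'=\mathcal O(s\log(n/s))$ rows. With high probability, the same constant for $G[\Phi\ \Psi]/\sqrt{n'}$ is below $\sqrt2-1$ [8]. Then $\ell_1$ minimization recovers the components stably from $G\beta$ [9].

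Since $G\beta$ is a combination of $2s$ atoms of $h+\lceil\log_2n\rceil$ bits, we may apply our theorems in dimension $n'$, with the design $BG$. The number of observations is unchanged, and $P$ becomes polynomial in $s$, $h$, $\log n$ and the size of $\alpha$.

## 4. Lower bounds

The following bounds hold for all designs and all decoders, efficient or not. Part (a) is classical, and the argument for (b) is from [6].

**Theorem 17.**

*(a) For any link, recovering all of $\mathcal M_{k,h}$ requires $m\ge2k$. Recovering all $s$-sparse pairs in (1) requires $m\ge4s$, even under block sparsity.*

*(b) For a link of period $1$, a design that works at all amplitudes requires $m\ge2k+1$ and $m\ge4s+1$, respectively.*

*(c) If $s$ is a power of two, there are bases with $\varepsilon=1/2$ for which $\beta$ does not determine $\theta_1$ and $\theta_2$.*

*(d) Let $g(u)=u$, $\|X\|\le1$, $m\le n$ and $h\ge1$. If a decoder has error at most $C\delta$ on $\mathcal M_{k,h}$ whenever $\|e\|\le\delta$, then*

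$$C\ge\frac{2^{kh(n/m-1)}}{4\sqrt n}.$$

*(e) If $|g|\le1$ and $e\sim\mathcal N(0,\sigma^2I)$, then recovering each $\beta\in\mathcal M_{k,h}$ with $\|\beta\|\le R$ to within $\kappa$, with probability $1/2$, requires $m\ge\sigma^2\big(k\log(R/2\kappa)-\log4\big)$.*

*Proof.* (a) Let $A$ consist of $2k$ coordinate vectors. For model (1), let it consist instead of the columns indexed by two disjoint admissible supports in each basis. If $A$ has more than $m$ columns, then $XA\theta=0$ for some $\theta\ne0$. Writing $\theta$ as a difference of two admissible coefficient vectors gives two inputs with the same observations.

(b) If $XA$ is square, then it is either singular or onto. In both cases some $\theta\ne0$ has $XA\theta\in\mathbb Z^m$. Split $\theta$ as in (a).

(c) Take $n=4s^2$, $\Phi=I$, and $\Psi$ the normalized Walsh–Hadamard matrix. Its entries are $\pm1/(2s)$, so $\varepsilon\le1/2$. It maps the indicator of a subgroup of order $2s$ to the indicator of the dual subgroup, which also has order $2s$. Splitting both indicators into halves gives two decompositions of one signal. The halves also show that $\varepsilon=1/2$.

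(d) Put $Q=2^{kh}$. Expansion in base $2^h$ shows that all $Q^n$ vectors in $\{0,\dots,Q-1\}^n$ lie in $\mathcal M_{k,h}$. Their images under $X$ lie in a ball of radius $Q\sqrt n$ in $\mathbb R^m$. By comparing volumes, two of the images are at a distance

$$\Delta\le\frac{2Q\sqrt n}{Q^{n/m}-1}\le4\sqrt n\,Q^{1-n/m}.$$

The two signals are at distance at least $1$, and noise of norm $\Delta/2$ makes their observations equal. Since the model is invariant under scaling, $C\Delta\ge1$.

(e) The ball of radius $R$ in a $k$-dimensional coordinate subspace contains at least $(R/2\kappa)^k$ points at mutual distance more than $2\kappa$. Given $X$, each observation carries at most $1/(2\sigma^2)$ nats about a uniformly chosen point. Fano's inequality gives $m/(2\sigma^2)\ge\frac k2\log(R/2\kappa)-\log2$. ∎

For $m=2k$, part (d) says that any method for the whole model loses about $h(n/2-k)$ bits of precision. Part (e) shows that Theorem 14 has the optimal order when $\sigma$ is bounded below and $\log(R/\kappa)\ge P+\log(1/\zeta)$.

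Some arithmetic restriction on the atoms is also necessary for a universal design. If arbitrary real atoms were allowed, a vector in the kernel of $X$ would be one.

## 5. Conclusions

For every finitely described dictionary, efficient recovery of a superposition needs no more observations than counting dimensions requires. The number is $2k$ for aperiodic links and $2k+1$ for periodic links, and one design and one decoder serve all such dictionaries. Block structure and incoherence remain important for numerical stability, but they are not needed to recover the superposition in polynomial time.

Two questions remain open. The first is to close the polynomial gap between the precision $P$ that we use and the bound in Theorem 17(d). The second is whether a design tailored to an arbitrary known incoherent pair of bases can combine $\mathcal O(s)$ observations, polynomial time and polynomial noise amplification.
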